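# Without Normalization, Two-level ReLU Networks Learn a Power of the Optimal Feature Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Dong and Zhang (2019) argue that a wide two-level network with bounded or batch-normalized features learns the most efficient feature population, in which each feature receives a share of the neurons proportional to its weight. We determine what an ordinary ReLU network learns instead. Under a nondegeneracy condition, as the noise in gradient descent vanishes, the share becomes a geometric factor times the weight raised to the power $k/(k+2)$. Here $k$ is the dimension of the cone of optimal features, so isolated features obey a cube-root law. The sampling cost is at least $1+2/k$ times the optimum, and it can be far larger. On $n$ orthonormal examples with unbalanced labels, at every small enough noise level, the trained population has cost exponential in $n$, while untrained Gaussian features have linear cost.

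## 1 Introduction

A trained neural network (NN) makes two choices. It decides which features to use, and how many neurons to spend on each. The first choice fixes the learned function. The second decides whether a small random sample of the neurons can reproduce that function.

Fang, Dong and Zhang (2019), henceforth FDZ, call the distribution of the hidden neurons the *feature population*. If a function is represented by a signed measure $\mu$ over normalized features, the population with the least sampling error is proportional to $|\mu|$. FDZ argue that noisy gradient descent (NGD) with weight decay nearly finds it. They require bounded or normalized features, and they suggest that this is one reason why batch normalization helps. The most common architecture is left out:

*Which population does a ReLU network learn when its features are not normalized, and how efficient is it?*

Weight decay cannot decide this. By homogeneity, a ReLU feature of weight $w$ costs the same however many neurons share it, so the choice falls to the noise. If a fraction $\rho$ of the neurons share the feature, each has norm about $\sqrt{w/\rho}$. In a cone of dimension $k$ it then occupies a volume of about $(w/\rho)^{k/2}$. Entropy makes $\rho$ proportional to this volume, which suggests $\rho\propto w^{k/(k+2)}$.

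Our contributions are the following.

- We prove this law and identify the full limiting distribution of a neuron. We also show that the noise selects, among the minimum-norm networks, one that maximizes a Rényi entropy (Theorem 1).
- For finite training sets we find three regimes. The shares follow the cube roots of the weights, or they ignore the weights, or the neuron directions do not concentrate on the learned features at all (Theorem 3).
- We show that training can make the population exponentially less efficient than random features (Theorem 5). Batch normalization removes the gap as the noise vanishes (Proposition 2).

**Sketch.** Section 2 reviews earlier work. Sections 3 and 4 set up the continuous and discrete networks. Section 5 states the main results, Section 6 applies them to feature repopulation, and Section 7 concludes. The proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\mathbb S$ for the unit sphere of $\mathbb R^d$, $d\ge2$. For functions of $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input distribution. For measures, $\|\cdot\|$ is total variation. The positive constants $c,C$ do not depend on the noise level.

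## 2 Related Works

### 2.1 Mean-Field View

Mei, Montanari and Nguyen (2018) and Chizat and Bach (2018) describe training as a gradient flow of the neuron distribution. Nitanda, Wu and Suzuki (2022) prove linear convergence of the noisy flow under a log-Sobolev inequality. Without noise, weight decay on a ReLU network leads to a convex problem over signed measures (Bach, 2017; Pilanci and Ergen, 2020). We use its standard dual certificate.

Shevchenko, Kungurtsev and Mondelli (2022) study the small-noise limit for univariate inputs, through truncated activations, and show that the predictor becomes piecewise linear. Liang, Jacobs and Montúfar (2026) and Xu et al. (2026) study the alignment of ReLU neurons along finitely many directions. These results concern where the neurons go. To our knowledge, the share that each direction receives has not been determined.

### 2.2 Bayesian View

The equilibrium of NGD is a Bayesian posterior. Kobialka et al. (2026) show that the weight of one feature splits among a given group of duplicate neurons according to a Dirichlet law. This is the closest relative of the $\chi^2$ law in Theorem 1, but the population is determined by the sizes of the groups.

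Using statistical physics, van Meegen and Sompolinsky (2024) find that a few outlier ReLU neurons can carry a whole classification task. This agrees qualitatively with Theorems 3 and 5. Portilheiro et al. (2026) study entropy arising from parameter symmetries. One step of our proof is Laplace's method near a manifold of minimizers, as in Hwang (1980).

### 2.3 Feature Repopulation View

Our objective and efficiency criterion come from FDZ. Barboni, Peyré and Vialard (2025) study the gradient flow of essentially this criterion, whose minimizer is the teacher's feature distribution. In both works the weight enters the population with exponent one.

Our setting lies outside the assumptions of FDZ. We also prove the normalized case directly, because the identity in their Theorem 2 equates a bounded function of $\theta$ with an unbounded one.

## 3 Continuous NN

The data $(x,y)$ follow a distribution that may be empirical. The following assumption holds throughout.

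**Assumption 1 (Data and Loss).** We have $\mathbb E|x|^2<\infty$ and $\mathbb E\phi(0,y)<\infty$. The loss $\phi(\cdot,y)$ is nonnegative and convex, and its derivative is Lipschitz uniformly in $y$.

A neuron is a point $z=(\theta,u)\in\mathbb R^{d+1}$, with feature $h_\theta(x)=(\theta\cdot x)_+$. A density $p$ with finite second moment represents $f_p=\int uh_\theta\,dp$. The objective of FDZ is
$$\mathbb E\phi(f_p(x),y)+\frac12\int(\lambda_1u^2+\lambda_2|\theta|^2)\,dp+\lambda_3\int p\ln p,\qquad \lambda_1,\lambda_2,\lambda_3>0.\tag{3.1}$$
The substitution $(\theta,u)\mapsto(c\theta,u/c)$ preserves $uh_\theta$ and shifts the entropy by a constant. We may therefore replace both decay rates by $\lambda=\sqrt{\lambda_1\lambda_2}$. With $J=\mathbb E\phi/\lambda$ and $\tau=\lambda_3/\lambda$, the objective becomes
$$Q_\tau(p)=J(f_p)+\frac12\int|z|^2dp+\tau\int p\ln p.$$

Let $\rho_p$, $\mu_p$ and $\nu_p$ be the images on $\mathbb S$ of $p$, $u|\theta|p$ and $|\theta|^2p$ under $\theta\mapsto\theta/|\theta|$. Thus $\rho_p$ counts neurons, and $f_p=f_{\mu_p}$, where $f_\mu=\int h_s\,d\mu(s)$.

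The noiseless problem is
$$F_0=\min_\mu\ J(f_\mu)+\|\mu\|.$$
Its solution set $\mathcal M$ is nonempty and convex. Fix $\mu_0\in\mathcal M$ and define
$$G(\theta)=-\langle\nabla J(f_{\mu_0}),h_\theta\rangle,\qquad \Psi(\theta)=|\theta|^2-G(\theta)^2.$$
Optimality means that $\Psi\ge0$ and $\int G\,d\mu_0=\|\mu_0\|$. We call the zeros of $\Psi$ on $\mathbb S$ *contacts*.

Put $\Delta(\mu)=J(f_\mu)+\int G\,d\mu-F_0$, which is nonnegative by convexity. Then $\mu\in\mathcal M$ exactly when $\Delta(\mu)=0$ and $\int G\,d\mu=\|\mu\|$. Hence every optimal $\mu$ lives on the contacts, satisfies $|\mu|=G\mu$, and gives the same $G$. Moreover,
$$0\le\Delta(\mu')\le C\|f_{\mu'}-f_\mu\|^2\qquad\text{for all }\mu'\text{ and all }\mu\in\mathcal M.\tag{3.2}$$
Completing the square in $u$ gives
$$Q_\tau(p)=F_0+\Delta(\mu_p)+\mathcal E_\tau(p),\tag{3.3}$$
where
$$\mathcal E_\tau(p)=\int W\,dp+\tau\int p\ln p,\qquad W(z)=\tfrac12(u-G(\theta))^2+\tfrac12\Psi(\theta).$$

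## 4 Discrete NN

A network of width $m$ has output and objective
$$\hat f=\frac1m\sum_ju^jh_{\theta^j},\qquad \hat Q=J(\hat f)+\frac1{2m}\sum_j|z^j|^2.$$
In continuous time, NGD is $dz^j=-m\nabla_{z^j}\hat Q\,dt+\sqrt{2\tau}\,dB^j$. Its equilibrium density is proportional to $e^{-m\hat Q/\tau}$.

**Lemma 1 (Wide Equilibria).** Let $p^{(m)}$ be the law of one neuron at equilibrium. Then $Q_\tau(p^{(m)})\to\inf Q_\tau$ as $m\to\infty$.

## 5 Analysis for Continuous NN

We first fix the criterion and the assumptions. We then show that NGD approaches $\inf Q_\tau$, and describe the populations that do so.

### 5.1 Criterion for Feature Populations

Let $\omega(\theta)=\mathbb E_p[u\mid\theta]$. Following FDZ, draw $m$ independent features from $p$ and give them top weights $\omega(\theta)$. The mean squared error of this network is exactly $(V(p)-\|f_p\|^2)/m$, where
$$V(p)=\int\omega(\theta)^2\|h_\theta\|^2\,dp.$$
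Among populations with the same $\mu_p$, the least value of $V$ is $(\int\|h_s\|\,d|\mu_p|)^2$, by Cauchy–Schwarz. We measure inefficiency by
$$\Gamma(p)=V(p)\Big/\Big(\int\|h_s\|\,d|\mu_p|\Big)^2\ \ge 1.$$

### 5.2 Assumptions

Let $\Sigma\subset\mathbb S$ be a compact smooth submanifold without boundary, of dimension $k-1$ with $1\le k\le d$. Its surface measure is $ds$, which is counting measure when $k=1$. Let $E_s$ be the normal space at $s$ to the cone over $\Sigma$, so $\dim E_s=d-k$. The directional derivative of the feature map is
$$\dot h_s(\eta)(x)=(\eta\cdot x)\mathbf 1_{s\cdot x>0}+(\eta\cdot x)_+\mathbf 1_{s\cdot x=0}.$$

**Assumption 2 (Geometry of the Contacts).**

1. On $\mathbb S$ we have $\Psi\ge c\,\mathrm{dist}(\cdot,\Sigma)^2$.
2. For a.e. $s\in\Sigma$ and a.e. $\eta\in E_s$, the limit $\psi_s(\eta)=\lim_{t\downarrow0}t^{-2}\Psi(s+t\eta)$ exists in $[0,\infty]$.
3. For a.e. $s\in\Sigma$, we have $\int_{E_s}\dot h_s(\eta)e^{-\psi_s(\eta)/2}d\eta=0$.

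The *geometric factor* is
$$A(s)=(2\pi)^{-(d-k)/2}\int_{E_s}e^{-\psi_s(\eta)/2}\,d\eta.$$
It is bounded and vanishes off the contacts. Three cases explain the assumption.

- **Smooth contacts.** Suppose that $G$ is twice differentiable at a contact $s$ and $\mathbb P(s\cdot x=0)=0$. Then $\psi_s$ is a quadratic form $H_s$, conditions 2 and 3 hold, and $A(s)=(\det H_s)^{-1/2}$.
- **Full dimension.** With $\Sigma=\mathbb S$ the assumption always holds, and $A$ is the indicator of the contacts.
- **Finite data.** There are finitely many contacts. With $\Sigma$ equal to this set, conditions 1 and 2 always hold (Appendix A.4). Condition 3 holds at $s$ if $A(s)=0$. It also holds if no training input lies on the hinge $\{x:s\cdot x=0\}$, in which case $A(s)=1$.

### 5.3 Convergence of NGD

Let $W_p(z)=|z|^2/2+u\langle\nabla J(f_p),h_\theta\rangle$. The continuous NGD equation and its dissipation are
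$$\partial_tp=\nabla\cdot(p\nabla W_p+\tau\nabla p),\qquad I(p)=\int|\nabla W_p+\tau\nabla\ln p|^2dp.$$
We set $I(p)=\infty$ unless $\sqrt p\in H^1$. We do not study well-posedness. The next result applies to any solution that dissipates energy as in FDZ.

**Proposition 1 (Convergence of NGD).** Suppose that $Q_\tau(p_t)+c\int_s^tI(p_v)\,dv\le Q_\tau(p_s)<\infty$ whenever $s\le t$. Then $Q_\tau(p_t)\to\inf Q_\tau$.

**Definition 1.** A family $(p_\tau)$ is *trained* if $Q_\tau(p_\tau)\le\inf Q_\tau+o(\tau)$ as $\tau\to0$.

By Lemma 1 and Proposition 1, NGD gives a trained family when the width, respectively the time, is large enough for each $\tau$. We do not assume that the infimum is attained.

### 5.4 The Learned Feature Representation

Put $\gamma=k/(k+2)$. For an integrable $w\ge0$ on $\Sigma$, let
$$R(w)=\int_\Sigma A^{1-\gamma}w^\gamma\,ds.$$
If $R(w)>0$, let $q[w]$ be the law of the neuron $(rs,\,rG(s))$, where
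$$s\sim\rho=\frac{A^{1-\gamma}w^\gamma}{R(w)},\qquad r^2\mid s\ \sim\ \frac{w(s)}{k\rho(s)}\,\chi_k^2.\tag{5.1}$$
For $\mu\in\mathcal M$, let $w_\mu$ be the density of the part of $|\mu|$ that is absolutely continuous with respect to $ds$.

**Theorem 1 (Power Law for the Feature Population).** Suppose that Assumption 2 holds and that $R_*=\sup_{\mu\in\mathcal M}R(w_\mu)$ is positive. Then the supremum is attained, and all maximizers have the same density $w_*$ on $\{A>0\}$.

For every trained family, $p_\tau$ converges weakly to $q[w_*]$, and every weak limit point of $\mu_{p_\tau}$ is a maximizer. In particular, $\rho_{p_\tau}$ converges weakly to
$$\rho_*(s)\ \propto\ A(s)^{\frac2{k+2}}\ w_*(s)^{\frac k{k+2}}.$$

The noiseless solution need not be unique. Maximizing $R$ is the same as maximizing the Rényi entropy of order $\gamma$ relative to $A\,ds$.

**Corollary 2 (Efficiency Gap).** In the setting of Theorem 1, with integrals over $\{\rho_*>0\}$,
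$$\liminf_{\tau\to0}\Gamma(p_\tau)\ \ge\ \frac{k+2}k\cdot\frac{\int\|h_s\|^2w_*^2/\rho_*\,ds}{(\int\|h_s\|w_*\,ds)^2}\ \ge\ 1+\frac2k.$$

The first factor comes from the random norms of the neurons, and the second from their allocation among the features.

For finite data, $A$ may vanish at every contact. To describe this case, let $s$ be a contact. For small $\eta\perp s$ we can write
$$|G(s+\eta)|=1-N_s(\eta),$$
where $N_s\ge0$ is piecewise linear and positively homogeneous. Let $\eta$ be standard Gaussian on $s^\perp$. The law of $N_s(\eta)$ consists of an atom $A(s)$ at zero and a density. We call the value of this density at $0+$ the number $B(s)$.

**Theorem 3 (Finite Training Sets).** Suppose that the data are finite and $0\notin\mathcal M$. Let $(p_\tau)$ be trained.

1. Suppose that Assumption 2(3) holds and some optimal measure charges a contact with $A>0$. Then the limiting shares are proportional to $A^{2/3}w_*^{1/3}$, and $\liminf\Gamma(p_\tau)\ge3$.
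2. Suppose that $A\equiv0$, $B\not\equiv0$, and some optimal measure charges every contact. Then $\rho_{p_\tau}$ converges weakly to $\sum_sB(s)\delta_s/\sum_sB(s)$.
3. Suppose that $A\equiv B\equiv0$. Then $\rho_{p_\tau}$ converges in total variation to the density on $\mathbb S$ proportional to $\Psi^{-d/2}$.

In cases 2 and 3, $p_\tau\to\delta_0$ weakly and $V(p_\tau)\to\infty$.

In the last two cases a vanishing fraction of the neurons carries the whole function. Both cases occur. Take the inputs $(e_i,1)$, with $j$ examples in each of two classes, the square loss and small $\lambda$. Then $j=1$ gives case 2, and every $j\ge2$ gives case 3.

Normalization changes the answer. Put $h'_\theta=h_\theta/\|h_\theta\|$, with $h'_\theta=0$ when $\|h_\theta\|=0$. Let $V'$ be the criterion for $h'$, and let $\mu'_p$ be the image of $u\mathbf 1_{\|h_\theta\|>0}\,p$ on $\mathbb S$. The optimal value of $V'$ is then $\|\mu_p'\|^2$.

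**Proposition 2 (Batch Normalization).** Use $h'$ in (3.1), fix $\lambda_1,\lambda_2$, and let $\lambda_3\to0$. If $p$ is within $o(1)$ of the infimum, then $V'(p)-\|\mu'_p\|^2\to0$.

## 6 Consequences for Feature Repopulation

FDZ propose to build new networks by sampling from a trained population. We examine two settings, both with $\phi(y',y)=(y'-y)^2/2$. In the first, the exponent is set by the intrinsic dimension of the target.

**Corollary 4 (Multi-index Teachers).** Let $x\sim N(0,I_d)$, and let $\Sigma$ be the unit sphere of a $k$-dimensional subspace. Let $y=\int_\Sigma h_s(x)w(s)\,ds$ with $w$ even and integrable. Put $K=\int_\Sigma\langle h_{s_0},h_s\rangle\,ds$ for any $s_0\in\Sigma$, and assume $\inf w>\lambda/K$. Then every trained family has limiting population
$$\rho_*\propto(w-\lambda/K)^{k/(k+2)}\quad\text{on }\Sigma.$$

In the second setting, repopulation does much worse than the random features of Rahimi and Recht (2008). This result does not require $\tau\to0$.

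**Theorem 5 (Exponential Inefficiency).** There is an absolute constant $c>0$ with the following property. Let the inputs be $e_1,\dots,e_n\in\mathbb R^n$, with $n_+=2n/3$ labels $+1$ and $n_-=n/3$ labels $-1$. Let $0<\lambda,\tau\le c/\sqrt n$. Then $Q_\tau$ has a unique minimizer $p$, it satisfies $1/2\le y_if_p(e_i)\le1$, and
$$V(p)\ge c\,e^{n/9}.$$
The Gaussian population $N(0,I_n)$ represents the same function on the data with $V\le4(n+2)$.

Theorem 3(1) explains the exponent. The two contacts $s_\pm$ are the normalized indicators of the classes. A neuron near $s_+$ must be inactive on all $n_-$ negative examples, so $A(s_+)=2^{-n_-}$. Likewise $A(s_-)=2^{-n_+}$. Hence
$$\frac{\rho_*(s_-)}{\rho_*(s_+)}=4^{-(n_+-n_-)/3}\Big(\frac{\sqrt{n_-}-n\lambda}{\sqrt{n_+}-n\lambda}\Big)^{1/3}.\tag{6.1}$$
With high probability, a sample of $o(4^{n/9})$ neurons from the limit contains none that responds to the minority class. Retraining the top layer cannot repair this.

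## 7 Conclusions

In a ReLU network, weight decay chooses the features and entropy divides the neurons among them. The resulting population follows a power law that differs from the efficient one, and the loss can be exponential. This gives a precise form to the suggestion of FDZ about batch normalization.

We have not obtained a rate in $\tau$ for Theorem 1. Theorem 3 leaves open the data sets that satisfy none of its three hypotheses, and we do not claim that those hypotheses hold generically.

## References

- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Barboni, Peyré, Vialard (2025). Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208.
- Chizat, Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Fang, Dong, Zhang (2019). Over parameterized two-level neural networks can learn near optimal feature representations. arXiv:1910.11508.
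- Hwang (1980). Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.*
- Kobialka, Sommer, Kolb, Kwon, Dold, Rügamer (2026). On the interplay of priors and overparametrization in Bayesian neural network posteriors. arXiv:2603.22030.
- Liang, Jacobs, Montúfar (2026). Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613.
- van Meegen, Sompolinsky (2024). Coding schemes in neural networks learning classification tasks. arXiv:2406.16689.
- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
- Nitanda, Wu, Suzuki (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Pilanci, Ergen (2020). Neural networks are convex regularizers. *ICML*.
- Portilheiro, Liebana, Saxe, Orbanz (2026). Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889.
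- Rahimi, Recht (2008). Weighted sums of random kitchen sinks. *NeurIPS*.
- Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed.
- Shevchenko, Kungurtsev, Mondelli (2022). Mean-field analysis of piecewise linear solutions for wide ReLU networks. *JMLR*; arXiv:2111.02278.
- Xu, Lin, Zhou, Xu (2026). Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533.

## A Proofs in Section 5

### A.1 Two Lemmas

The first lemma shows that a few large neurons can supply any missing part of an optimal measure at negligible cost.

**Lemma 2 (Completion).** Let $\mu\in\mathcal M$ and $0\le\nu_\tau\le|\mu|$. Let $p'_\tau$ be densities with bounded second moments such that $\|f_{p'_\tau}-f_{G\nu_\tau}\|=o(\sqrt\tau)$. Then
$$\inf Q_\tau\le F_0+\mathcal E_\tau(p'_\tau)+o(\tau).$$

*Proof.* Put $\varepsilon=\tau^4$, and let $M$ be the mass of $|\mu|-\nu_\tau$. Let $p''$ be the law of
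$$\sqrt{M/\varepsilon}\,(s,G(s))+\zeta,$$
where $s\sim(|\mu|-\nu_\tau)/M$ and $\zeta$ is an independent standard Gaussian. If $M=0$, omit the first term.

The function $W$ vanishes at the first term. Both $W$ and $z\mapsto uh_\theta$ change by at most $C(|z|+|z'|)|z-z'|$ between $z$ and $z'$. Also $p''\le1$. Therefore
$$\varepsilon\mathcal E_\tau(p'')\le C\sqrt\varepsilon,\qquad\|\varepsilon f_{p''}-f_{\mu-G\nu_\tau}\|\le C\sqrt\varepsilon.$$

Let $p=(1-\varepsilon)p'_\tau+\varepsilon p''$. By (3.2), $\Delta(\mu_p)=o(\tau)$. The functional $\mathcal E_\tau$ is convex, and $\mathcal E_\tau(p'_\tau)\ge-C$ by (C.1). Hence $\mathcal E_\tau(p)\le\mathcal E_\tau(p'_\tau)+C\sqrt\varepsilon$. Now apply (3.3). ∎

**Lemma 3 (Compactness).** A trained family has bounded second moments as $\tau\to0$. Every sequence $\tau\to0$ has a subsequence along which, weakly,
$$p_\tau\to p_0,\qquad\mu_{p_\tau}\to\mu\in\mathcal M,\qquad\nu_{p_\tau}\to|\mu|,\qquad|\mu_{p_\tau}|\to|\mu|.$$
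We have $\nu_{p_0}\le|\mu|$. If $V(p_\tau)$ is bounded along the subsequence, then $\nu_{p_0}=|\mu|$ and $\liminf V(p_\tau)\ge V(p_0)$.

*Proof.* Lemma 2 with $p'_\tau=N(0,\tau I)$ and $\nu_\tau=0$ gives $\inf Q_\tau\le F_0+o(1)$. By (C.1), the second moments are bounded and $\tau\int p_\tau\ln p_\tau\ge-C\tau$. Then (3.3) gives $\Delta(\mu_{p_\tau})\to0$ and $\int W\,dp_\tau\to0$.

Pass to weak limits $p_0,\mu,\nu$ of $p_\tau,\mu_{p_\tau},\nu_{p_\tau}$. Since $\int(u-G(\theta))^2dp_\tau\to0$, we have $\mu=G\nu$ and $\limsup\|\mu_{p_\tau}\|\le\|\nu\|$. Since $\int\Psi\,d\nu=0$, we have $|\mu|=\nu$. It follows that $|\mu_{p_\tau}|\to|\mu|$.

The map $s\mapsto h_s$ is continuous on the compact set $\mathbb S$, so $f_{p_\tau}\to f_\mu$ in norm. Thus $\Delta(\mu)=0$ and $\mu\in\mathcal M$. Lower semicontinuity gives $\nu_{p_0}\le\nu$ and $\int W\,dp_0=0$.

Now let $V(p_\tau)$ be bounded. In the identity
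$$\int G(s)\|h_s\|\,d\mu_{p_\tau}=\int G(\theta/|\theta|)\,u\|h_\theta\|\,dp_\tau,$$
the region $|\theta|>L$ contributes at most $C\sqrt{V(p_\tau)}/L$. We can therefore pass to the limit and obtain $\int\|h_s\|\,d|\mu|=\int\|h_s\|\,d\nu_{p_0}$. As $\|h_s\|>0$ at every contact, $\nu_{p_0}=|\mu|$.

Finally,
$$V(p)=\sup_{\chi\in C_c(\mathbb R^d)}\int\big(2u\|h_\theta\|\chi(\theta)-\chi(\theta)^2\big)\,dp.$$
Each of these integrals converges along the subsequence, which gives the last claim. ∎

### A.2 Proof of Theorem 1: Power Law

The proof has four steps.

1. Compute the small-noise limit of $e^{-W/\tau}$.
2. Solve the limiting entropy problem.
3. Construct densities that attain its value.
4. Show that trained families converge to its solution.

**Proof of Step 1.** For a small $\varepsilon_0$, a conical tube around the cone over $\Sigma$ has coordinates $\theta=rs+\xi$, with $\xi\in E_s$ and $|\xi|<\varepsilon_0r$. In these coordinates,
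$$d\theta=r^{k-1}j(s,\xi/r)\,dr\,ds\,d\xi,$$
where $j$ is positive, bounded and continuous, and $j(s,0)=1$. By Assumption 2(1), $\Psi\ge c|\xi|^2$ in the tube and $\Psi\ge c|\theta|^2$ outside it. Define
$$A_t(s)=(2\pi)^{-(d-k)/2}\int_{|\eta|<\varepsilon_0/t}e^{-\Psi(s+t\eta)/(2t^2)}j(s,t\eta)\,d\eta.\tag{A.1}$$
The integrand is at most $Ce^{-c|\eta|^2}$. Hence $A_t\le C$, and $A_t\to A$ a.e. as $t\to0$.

Let $\Lambda=r^{k-1}A(s)\,dr\,ds$, viewed as a measure on the neurons $(rs,rG(s))$. Put $v_\tau=(2\pi\tau)^{(d+1-k)/2}$. For $b>0$, let
$$\pi_{\tau,b}=Z_{\tau,b}^{-1}e^{-W/\tau-b|\theta|^2/2},\qquad\pi_b=Z_b^{-1}e^{-br^2/2}\Lambda$$
be probability measures. In the tube, substitute $\xi=\sqrt\tau\eta$ and $u=G(\theta)+\sqrt\tau\zeta$, and use dominated convergence. The region outside the tube contributes $O(\tau^{(d+1)/2})=o(v_\tau)$. We obtain
$$Z_{\tau,b}/v_\tau\to Z_b,\qquad\pi_{\tau,b}\to\pi_b\ \text{ weakly}.\tag{A.2}$$
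We shall also use the identity
$$\mathcal E_\tau(p)/\tau=\mathrm{KL}(p\,\|\,\pi_{\tau,b})-\ln Z_{\tau,b}-\frac b2\int|\theta|^2dp.\tag{A.3}$$

**Proof of Step 2.** Let $q\ll\Lambda$ be a probability measure with finite second moment. Write $\nu_q=w\,ds$ and $H(q)=\int\ln(dq/d\Lambda)\,dq$. Let $\rho$ be as in (5.1), and put $\kappa=\int_0^\infty r^{k-1}e^{-r^2/2}dr$. On $\{\rho>0\}$,
$$\frac{dq[w]}{d\Lambda}=\frac\rho{\kappa A}\Big(\frac{k\rho}w\Big)^{k/2}e^{-k\rho r^2/(2w)}=\frac{k^{k/2}}\kappa R(w)^{-(k+2)/2}e^{-k\rho r^2/(2w)}.$$
Also $\int(\rho r^2/w)\,dq=\int\rho\,ds=1$. Consequently,
$$H(q)=\mathrm{KL}(q\,\|\,q[w])+c_k-\frac{k+2}2\ln R(w),\qquad c_k=\frac k2\ln\frac ke-\ln\kappa.\tag{A.4}$$
Hölder's inequality gives $R_*<\infty$. Put $H_*=c_k-\frac{k+2}2\ln R_*$.

**Proof of Step 3.** We claim that
$$\limsup_{\tau\to0}\Big[\frac{\inf Q_\tau-F_0}\tau+\ln v_\tau\Big]\le H_*.\tag{A.5}$$
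Take $\mu\in\mathcal M$ with $R(w_\mu)>0$. Then $\nu_{q[w_\mu]}\le|\mu|$. Condition $q[w_\mu]$ on the event
$$1/L\le r\le L,\qquad A_t(s)\ge1/L\ \text{ for all }t\le1/L.$$
Its probability $P_L$ tends to one as $L\to\infty$. Multiply $r$ by $\sqrt{P_L}$ and call the resulting law $q_L$. Then $\nu_{q_L}\le|\mu|$. Since $\ln(dq[w_\mu]/d\Lambda)$ is integrable under $q[w_\mu]$, we also have $H(q_L)\to H(q[w_\mu])$.

Fix $L$, and define $p'_\tau$ as follows. Draw $(r,s)\sim q_L$ and put $t=\sqrt\tau/r$. Draw $\eta$ with density proportional to the integrand in (A.1). Set $\theta=rs+\sqrt\tau\eta$ and draw $u\sim N(G(\theta),\tau)$. On the tube,
$$p'_\tau=\frac{dq_L}{d\Lambda}\cdot\frac A{A_t}\cdot\frac{e^{-W/\tau}}{v_\tau}.$$
For small $\tau$, both $A$ and $A_t$ lie in $[1/L,C]$ almost surely. By bounded convergence,
$$\mathcal E_\tau(p'_\tau)/\tau+\ln v_\tau\to H(q_L).$$

It remains to control the output. Let $T(\theta)=G(\theta)h_\theta$, which is homogeneous of degree two. Then
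$$\frac{f_{p'_\tau}-f_{G\nu_{q_L}}}{\sqrt\tau}=\mathbb E\Big[r\,\frac{T(s+t\eta)-T(s)}t\Big].$$
The quotient has norm at most $C|\eta|$. The conditional density of $\eta$ is at most $CLe^{-c|\eta|^2}$, and it converges to a multiple of $e^{-\psi_s/2}$. Where $\psi_s(\eta)<\infty$, we have $G(s+t\eta)=G(s)+O(t^2)$, so the quotient tends to $G(s)\dot h_s(\eta)$. By dominated convergence and Assumption 2(3), the expectation tends to zero.

Lemma 2 now bounds the left side of (A.5) by $H(q_L)$. Let $L\to\infty$, use (A.4), and optimize over $\mu$.

**Proof of Step 4.** Take a subsequence as in Lemma 3. Combine (3.3), (A.2), (A.3), (A.5) and the lower semicontinuity of KL. For every $b>0$,
$$\mathrm{KL}(p_0\,\|\,\pi_b)-\ln Z_b\le H_*+Cb,$$
with $C$ independent of $b$. Thus $p_0\ll\Lambda$, and the left side equals $H(p_0)+\frac b2\int r^2dp_0$. Letting $b\to0$ gives $H(p_0)\le H_*$.

Write $\nu_{p_0}=w\,ds$. Since $\nu_{p_0}\le|\mu|$, we have $R(w)\le R(w_\mu)\le R_*$. By (A.4), both inequalities are equalities and $p_0=q[w]$. Hence $\mu$ is a maximizer, and $w=w_\mu$ on $\{A>0\}$.

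On $\mathcal M$ the map $\mu\mapsto w_\mu$ is affine, because $|\mu|=G\mu$. Strict concavity of $w\mapsto w^\gamma$ shows that all maximizers have the same density on $\{A>0\}$. So $p_0$ does not depend on the subsequence. It gives no mass to $\theta=0$, so the laws of the directions converge too. ∎

### A.3 Proof of Corollary 2: Efficiency Gap

We may assume that the lower limit is finite. Take a subsequence that realizes it, and apply Lemma 3. The denominator of $\Gamma(p_\tau)$ converges to $(\int\|h_s\|\,d|\mu|)^2$, so $V(p_\tau)$ is bounded. Hence $|\mu|=w_*\mathbf 1_{A>0}\,ds$ and $\liminf V(p_\tau)\ge V(q[w_*])$. Since $\mathbb E(\chi_k^2)^2=k(k+2)$,
$$V(q[w_*])=\frac{k+2}k\int\|h_s\|^2\frac{w_*^2}{\rho_*}\,ds.$$
The second inequality of the corollary is Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 3: Finite Training Sets

**Local structure.** The function $G$ is linear on each of finitely many closed convex cones covering $\mathbb R^d$. Two contacts of the same sign cannot lie in one cone, since their midpoint would violate $\Psi\ge0$. So the set $\Sigma$ of contacts is finite.

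The inequality $1-N_s(\eta)\le\sqrt{1+|\eta|^2}$ and homogeneity give $N_s\ge0$. Choose $\varepsilon_0$ so that the formula defining $N_s$ holds, with $N_s\le1$, for $|\eta|<\varepsilon_0$. In the tube,
$$t^{-2}\Psi(s+t\eta)=|\eta|^2+2N_s(\eta)/t-N_s(\eta)^2\ge|\eta|^2.$$
This proves conditions 1 and 2 of Assumption 2, and it gives $A(s)=\mathbb P(N_s=0)$. If no input lies on the hinge, $N_s$ is linear and nonnegative, hence zero. Case 1 is now Theorem 1 and Corollary 2 with $k=1$.

Consider a polyhedral cone on which $N_s$ is a nonzero linear form. Its contribution to the density of $N_s$ at $v>0$ is a Gaussian density times the Gaussian measure of a polyhedron whose facets move linearly with $v$. The density of $N_s$ is therefore bounded and Lipschitz on $(0,\infty)$. When $A(s)=0$, it follows that
$$A_t(s)=\mathbb E\big[e^{-N_s/t+N_s^2/2};\ |\eta|<\varepsilon_0/t\big]=B(s)t+O(t^2),\qquad A_t\le1.\tag{A.6}$$

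**Case 2.** Fix $b>0$. We may assume $r^2\le|\theta|^2\le2r^2$ in the tubes. Integrate (A.6) over $r$, with $t=\sqrt\tau/r$. The tube at $s$ contributes
$$(2\pi\tau)^{d/2}\sqrt\tau\,\Big(\tfrac12B(s)\ln\tfrac1\tau+O(1)\Big)$$
to $Z_{\tau,b}$, and the outside contributes $O(\tau^{(d+1)/2})$. This holds for arbitrarily thin tubes, so the direction law of $\pi_{\tau,b}$ has the limit claimed for $\rho_{p_\tau}$. The same computation gives
$$\int|\theta|^2d\pi_{\tau,b}=O\big(1/\ln(1/\tau)\big),$$
so $\pi_{\tau,b}\to\delta_0$. Radial integration gives $\int(\Psi/\tau+b|\theta|^2)\,d\pi_{\tau,b}=d$.

Let $\nu_\tau(\{s\})$ be the integral of $r^2$ over the tube at $s$ under $\pi_{\tau,b}$. These masses tend to zero, so eventually $\nu_\tau\le|\mu|$ for a measure $\mu\in\mathcal M$ that charges every contact. Moreover, by Cauchy–Schwarz,
$$\|f_{\pi_{\tau,b}}-f_{G\nu_\tau}\|\le C\int|\theta|\sqrt\Psi\,d\pi_{\tau,b}=o(\sqrt\tau).$$
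Lemma 2 and (A.3) give $\inf Q_\tau\le F_0-\tau\ln Z_{\tau,b}+o(\tau)$. Using (3.3) and (A.3) again,
$$\limsup_{\tau\to0}\mathrm{KL}(p_\tau\,\|\,\pi_{\tau,b})\le Cb,$$
with $C$ independent of $b$. Apply Pinsker's inequality and let $b\to0$. This transfers both limits from $\pi_{\tau,b}$ to $p_\tau$.

**Case 3.** Now $A_t=O(\min(1,t^2))$, so $Z_{\tau,0}<\infty$ and (A.3) holds with $b=0$. The law $\pi_{\tau,0}$ is $\pi_{1,0}$ scaled by $\sqrt\tau$. Its direction density is proportional to $\Psi^{-d/2}$.

Let $p'_\tau$ be $\pi_{\tau,0}$ conditioned on $|z|\le\tau^{1/3}$, an event whose probability tends to one. Its output is $O(\tau^{2/3})$. Lemma 2 with $\nu_\tau=0$ gives $\inf Q_\tau\le F_0-\tau\ln Z_{\tau,0}+o(\tau)$. Hence $\mathrm{KL}(p_\tau\|\pi_{\tau,0})\to0$, which proves both limits.

In cases 2 and 3 we have $\nu_{p_0}=0\ne|\mu|$. By Lemma 3, $V(p_\tau)$ has no bounded subsequence. ∎

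**The example after Theorem 3.** Let $x_i=(e_i,1)$ and $y_i=\pm1$. Put
$$G(\theta)=\alpha\sum_iy_i(\theta\cdot x_i)_+,\qquad\alpha^{-2}=j+\frac{j^2}{j+1}.$$
Suppose that $\theta$ activates a set $S$ of $l$ positive examples. Then $G(\theta)\le\theta\cdot v_S$, where
$$v_S=\alpha\Big(\sum_{i\in S}x_i-\frac l{j+1}\sum_{y_i=-1}x_i\Big),\qquad|v_S|^2=\alpha^2\Big(l+\frac{l^2}{j+1}\Big).$$
So $G\le1$ on $\mathbb S$, with equality exactly at the vector $s_+=v_S$ with $l=j$. This vector is orthogonal to the negative inputs, and its feature is a positive constant on the positive inputs. The negative contact is symmetric.

Thus $f=(1-2j\lambda\alpha)y$ is optimal with certificate $G$ whenever $2j\lambda\alpha<1$. Finally,
$$N_{s_+}(\eta)=\alpha\sum_{y_i=-1}\Big((\eta\cdot x_i)_+-\frac j{j+1}\eta\cdot x_i\Big).$$
This is comparable to $\sum_{y_i=-1}|\eta\cdot x_i|$, so $\mathbb P(N_{s_+}\le v)\asymp v^j$ as $v\to0$. Hence $A=0$, and $B>0$ exactly when $j=1$.

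### A.5 Proof of Proposition 1: Convergence of NGD

By (C.1), $Q_\tau$ is bounded below and the second moments stay bounded. Choose times tending to infinity at which the densities $p_i$ satisfy $I(p_i)\to0$. Since $|\nabla W_{p_i}|\le C|z|$, the functions $\sqrt{p_i}$ are bounded in $H^1$. Along a subsequence, $p_i\to p$ in $L^1$, $\sqrt{p_i}\to\sqrt p$ weakly in $H^1$, and $f_{p_i}\to f$ in norm.

Put $\bar W=|z|^2/2+u\langle\nabla J(f),h_\theta\rangle$. Then $|\nabla W_{p_i}-\nabla\bar W|\le o(1)|z|$. In the limit, $\sqrt p\,\nabla\bar W+2\tau\nabla\sqrt p=0$, so $p=e^{-\bar W/\tau}/\bar Z$.

Euler's identity and integration by parts give
$$2\int W_{p_i}\,dp_i-\tau(d+1)=\int z\cdot(\nabla W_{p_i}+\tau\nabla\ln p_i)\,dp_i\to0.$$
The same identity for $p$ shows that $\int W_{p_i}\,dp_i\to\int\bar W\,dp$.

For small $\varepsilon$, the Sobolev inequality and the moment bound control $\int p_i^{1\pm2\varepsilon}$. By interpolation, $p_i^{1\pm\varepsilon}\to p^{1\pm\varepsilon}$ in $L^1$. Since $|t\ln t|\le C(t^{1-\varepsilon}+t^{1+\varepsilon})$, the entropies converge. Therefore
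$$Q_\tau(p_i)\to J(f)-\langle\nabla J(f),f\rangle-\tau\ln\bar Z.$$
By convexity of $J$ and the Gibbs principle, this limit is at most $Q_\tau(q)$ for every $q$. Monotonicity of $Q_\tau(p_t)$ finishes the proof. ∎

### A.6 Proof of Proposition 2: Batch Normalization

Let $F_1$ be the infimum of
$$\mathbb E\phi\Big(\int h'_s\,d\mu,\ y\Big)+\frac{\lambda_1}2\|\mu\|^2$$
over absolutely continuous $\mu$ on $\mathbb S$. It is approached by nonzero measures with bounded density.

Given such a $\mu$, draw the direction from $|\mu|/\|\mu\|$ and the radius uniformly from $[\varepsilon,2\varepsilon]$. Draw $u\sim N(\pm\|\mu\|,\varepsilon^2)$ with the sign of $\mu$. This law has finite entropy. Letting $\lambda_3\to0$ and then $\varepsilon\to0$ shows that the infimum of (3.1) is at most $F_1+o(1)$.

By (C.1), near-minimizers have bounded second moments, and their entropy term is at least $-C\lambda_3$. Since $\int u^2dp\ge V'(p)\ge\|\mu'_p\|^2$, their objective is at least
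$$F_1+\frac{\lambda_1}2\big(V'(p)-\|\mu'_p\|^2\big)-C\lambda_3.$$
Comparing the two bounds proves the claim. ∎

## B Proofs in Sections 4 and 6

### B.1 Proof of Lemma 1: Wide Equilibria

The equilibrium law $\Pi_m$ minimizes $\mathcal F(\Pi)=\int\hat Q\,d\Pi+\frac\tau m\int\Pi\ln\Pi$. Let $q$ have compact support. Then
$$Q_\tau(p^{(m)})\le\mathcal F(\Pi_m)\le\mathcal F(q^{\otimes m})\le Q_\tau(q)+C_q/m.$$
The first inequality uses Jensen's inequality and the subadditivity of entropy. The last uses the smoothness of $J$. By truncation, compactly supported densities approach $\inf Q_\tau$. ∎

### B.2 Proof of Corollary 4: Multi-index Teachers

Let $\mu=(w-\lambda/K)\,ds$. Its certificate is $G(\theta)=K^{-1}\int_\Sigma\langle h_\theta,h_s\rangle\,ds$. For unit vectors, $\langle h_\theta,h_s\rangle=\sum_lc_l^2(\theta\cdot s)^l$, where the $c_l$ are the Hermite coefficients of ReLU. They satisfy $c_2\ne0$ and $\sum_llc_l^2<\infty$.

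Let $P$ be the projection onto the subspace. On $\mathbb S$ we obtain $G(\theta)=\chi(|P\theta|^2)$, where $\chi$ is a power series with nonnegative coefficients, $\chi(1)=1$, $\chi'(0)>0$ and $\chi'(1)<\infty$. So $0\le G\le1$ with equality $G=1$ on $\Sigma$, and $\mu\in\mathcal M$. Moreover,
$$\Psi(\theta)\ge\chi'(0)(1-|P\theta|^2)\ \text{ on }\mathbb S,\qquad\psi_s(\eta)=2\chi'(1)|\eta|^2.$$
As $\dot h_s$ is linear, Assumption 2 holds, and $A$ is a positive constant.

Every $\mu'\in\mathcal M$ is nonnegative, and $f_{\mu'}=f_\mu$ by strict convexity of the loss. By Appendix C, the even part of $\mu'$ is $\mu$. Concavity gives $R(w_{\mu'})\le R(w_\mu)$, so $w_*=w-\lambda/K$. Apply Theorem 1. ∎

### B.3 Proof of Theorem 5: Exponential Inefficiency

All constants in this proof are absolute.

**The minimizer.** For a standard Gaussian $\xi$, put
$$M(t)=\mathbb Ee^{t\xi_+}=\tfrac12+e^{t^2/2}\,\mathbb P(\xi\le t).$$
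For $t\ge0$ we have $M(t)\ge e^{t^2/2}$ and $M(-t)\ge1/2$, and in both bounds the ratio of the two sides tends to one as $t\to\infty$. The identity $M'=t(M-\frac12)+(2\pi)^{-1/2}$ gives $|(\ln M)'(t)-t_+|\le1$ for all $t$.

For $a\in\mathbb R^n$, define
$$g(u)=e^{-u^2/2}\prod_iM(ua_i),\qquad Z(a)=\int g(u)\,du.$$
Then $Z(a)$ is finite exactly on the open set where the positive and negative parts of $a$ both have norm below one. The function
$$\frac{n\lambda}2|a|^2-a\cdot y+\tau\ln Z(a)$$
is strictly convex and lower semicontinuous, so it has a unique minimizer in that set. By symmetry, $a_i=\pm\alpha_\pm/\sqrt{n_\pm}$ on the two classes, with $|\alpha_\pm|<1$.

Put $G_a(\theta)=\sum_ia_i(\theta_i)_+$. Below, $(\theta,u)$ has density proportional to $e^{-|z|^2/2+uG_a(\theta)}$, so $u$ has density $g/Z$. Let $p$ be the law of $\sqrt\tau(\theta,u)$. Stationarity in $a$ says that
$$f_i:=f_p(e_i)=\tau\,\mathbb E\big[u\,(\ln M)'(ua_i)\big]=y_i-n\lambda a_i.\tag{B.1}$$
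Thus $p\propto e^{-W_p/\tau}$. Convexity gives $Q_\tau(q)\ge Q_\tau(p)+\tau\mathrm{KL}(q\|p)$, so $p$ is the unique minimizer. The bound on $\lambda$ gives $|f_i-y_i|\le1/2$.

**Second moments.** Put $L=\sqrt n/\tau$, and let $u_\pm$ be the positive and negative parts of $u$. Since $u\mid\theta\sim N(G_a(\theta),1)$,
$$\tau\mathbb Eu^2=\tau+a\cdot f\le C\sqrt n.$$
Hence $\tau\mathbb E|u|\le1/4$ when $\tau\sqrt n$ is small. By (B.1), $y_i\tau\mathbb E[u(ua_i)_+]\ge1/4$. It follows that
$$\alpha_\pm\ge c_0>0,\qquad\mathbb Eu_\pm^2\ge L/8.$$
In particular $y_if_i\le1$.

**Fourth moment.** Put $\delta_\pm=1-\alpha_\pm^2$ and $\varepsilon=1/50$. For $\pm u\ge0$,
$$g(u)\ge2^{-n_\mp}e^{-\delta_\pm u^2/2}.\tag{B.2}$$
There is an absolute $C_0$ such that the reverse bound holds, with an extra factor $e^{\varepsilon n}$, for $|u|\ge C_0\sqrt n$. The region $|u|<C_0\sqrt n$ contributes at most $C_0^2n\le L/16$ to $\mathbb Eu_\pm^2$, again because $\tau\sqrt n$ is small. With $U_\pm=2^{n_\mp}Z$, we conclude that
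$$\delta_\pm^{-3/2}\ge c\,e^{-\varepsilon n}L\,U_\pm.\tag{B.3}$$

Integrating (B.2) gives $U_+\ge\delta_+^{-1/2}$. Together with (B.3), this yields $U_+\ge c(e^{-\varepsilon n}L)^{1/2}$. Since $U_-=2^{n/3}U_+$, (B.3) then gives
$$\delta_-^{-1}\ge c\,4^{n/9}e^{-\varepsilon n}L.$$
Using (B.2) and (B.3) once more,
$$\mathbb Eu^4\ge\delta_-^{-5/2}/U_-\ge c\,4^{n/9}e^{-2\varepsilon n}L^2\ge c\,e^{n/9}L^2.$$

Now $G_a(\theta)^2\le2n\|h_\theta\|^2$ and $\mathbb Eu^4\le8\mathbb EG_a^4+24$. Therefore
$$V(p)=\tau^2\,\mathbb E\big[G_a^2\|h_\theta\|^2\big]\ge\frac{\tau^2}{2n}\mathbb EG_a^4\ge c\,e^{n/9}-1.$$
Since also $V(p)\ge\|f_p\|^2\ge1/4$, the lower bound follows.

**Random features.** For $\theta\sim N(0,I_n)$, take $\omega(\theta)=2\sum_if_i\theta_i$. Then $\mathbb E[\omega(\theta)(\theta_i)_+]=f_i$, and
$$V\le\frac1n\mathbb E\big[\omega^2|\theta|^2\big]=\frac{4(n+2)}n\sum_if_i^2\le4(n+2).\qquad∎$$

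**Verification of (6.1).** The measure with atoms $\pm(\sqrt{n_\pm}-n\lambda)$ at $s_\pm$ has certificate $G_a$ with $\alpha_\pm=1$. This certificate satisfies $|G_a|\le1$ on $\mathbb S$, with equality only at $s_\pm$. The measure is therefore optimal, and it is unique because $h_{s_+}$ and $h_{s_-}$ are linearly independent.

We have $N_{s_+}(\eta)=n_-^{-1/2}\sum_{y_i=-1}(\eta_i)_+$, so $A(s_+)=2^{-n_-}$. On $\{N_{s_+}=0\}$, the derivative $\dot h_{s_+}(\eta)$ vanishes at the negative examples. At a positive example it equals the centered variable $\eta_i$. So Assumption 2(3) holds at $s_+$, and likewise at $s_-$. Theorem 3(1) gives (6.1).

## C Background

**Entropy.** The Gibbs principle states that $\int U\,dp+\tau\int p\ln p\ge-\tau\ln\int e^{-U/\tau}$, with equality for $p\propto e^{-U/\tau}$. In particular, for every $\varepsilon>0$,
$$\int p\ln p\ge-\varepsilon\int|z|^2dp-C_\varepsilon.\tag{C.1}$$
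The divergence KL is jointly lower semicontinuous under weak convergence. Pinsker's inequality states that $\|p-q\|^2\le2\,\mathrm{KL}(p\|q)$.

**Cosine transform.** The function $f_\mu(x)+f_\mu(-x)=\int|s\cdot x|\,d\mu(s)$ on $\mathbb R^d$ determines the even part of a finite signed measure $\mu$ on $\mathbb S$ (Schneider, 2014, Section 3.5).
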